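\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}

\title{The Limits of Debt Reorganization in Financial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider financial networks without default costs, in which a coalition of banks redistributes its funds and incoming contracts among its members. Such a \emph{reorganization} is \emph{positive} for a set of shock scenarios if no member loses assets in any scenario and each member gains in at least one. Papp and Wattenhofer proved that under proportional payments, two banks have no positive swap, either without shocks or under a proportional shock.

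We extend this to coalitions of any size and to arbitrary shocks to the funds. Under proportional payments and maximal clearing, every coalition has a member, determined by the contracts alone, that cannot gain in any scenario unless another member loses in that scenario. We also determine which monotone payment rules share this property. All positive monotonic rules do, while every other rule admits a network with a positive two-bank swap under a proportional shock. Without shocks, positive reorganizations are impossible for all monotone rules, under maximal as well as minimal clearing. Finally, for proportional payments and maximal clearing, we bound the gains of a coalition by its losses through a linear inequality, which is tight for generic funds.
\end{abstract}

\section{Introduction}

The value of an interbank claim depends on the whole financial system. A debtor can only pay what it has, and what it has depends on its own debtors. When creditors trade claims, the money therefore takes new routes, and the assets of the traders need not add up to the same amount as before. This suggests that a well-chosen trade might leave all of its participants better off.

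Papp and Wattenhofer \cite{PW} examined this possibility for \emph{debt swaps}, where two banks exchange one incoming contract each. Their main result is that in the Eisenberg--Noe model, no swap increases the assets of both banks. They also ruled out a weaker form of mutual benefit. If all funds shrink by a common unknown factor, then a swap that never hurts either bank cannot help the first bank for one factor and the second bank for another.

These statements concern two banks, one payment rule and a one-parameter family of shocks. A larger group has many more trades available. Real shocks also hit banks unevenly, so the members of a group could hope to take turns, each of them profiting in a different scenario. Our goal is to determine when this hope is justified. We allow any number of banks to divide their funds and receipts in any monotone way, and we even let the division depend on the scenario. As in the theorems of \cite{PW}, there are no default costs.

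We first treat networks without shocks. For all monotone payment rules, no coalition can increase the assets of all its members, whether the network settles on its maximal or on its minimal clearing vector. Under maximal clearing, we also identify which members can gain at no cost to the others, provided that all members have positive funds.

We then prove our main theorem. Assume maximal clearing, and assume that the payment rules are \emph{positive monotonic}: once a defaulting bank has begun to pay on a contract, this payment keeps growing with its assets. Proportional payments are an example. Then every coalition contains an \emph{anchor}, a bank that never gains unless another member loses in the same scenario. The anchors do not depend on the funds, on the shock or on the trade. Hence the members cannot take turns, whatever the set of scenarios is. Under minimal clearing, taking turns is still impossible for these rules if the scenarios are totally ordered, but it can be possible for two incomparable scenarios.

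The condition on the payment rules cannot be weakened. For each monotone rule that violates it, we give a network of six banks with a positive swap under proportional shocks. In particular, the shock theorem of \cite{PW} fails once a single bank has both senior and junior debt.

Finally, for proportional payments and maximal clearing, we make the impossibility quantitative: a weighted sum of the assets of the members can never increase, where the weights are escape probabilities of a random walk on the network.

\section{Related Work}

The underlying model is due to Eisenberg and Noe \cite{EN}. It has been extended by default costs \cite{RV}, by seniorities and cross-holdings \cite{Els}, and by general monotone payment rules \cite{BHS,CH}. We take the notion of a positive monotonic rule from Cs\'oka and Herings \cite{CH}, who use it in a condition for the uniqueness of clearing payments.

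Debt swaps were introduced in \cite{PW}. The impossibility results there also cover two banks that swap several contracts. Operations among three or more banks are defined in \cite{PW}, but they are only analyzed in worst-case shock models. These models compare the worst outcomes of each bank instead of its outcomes scenario by scenario, and they do admit positive swaps.

The closest subsequent work is by Froese, Hoefer and Wilhelmi \cite{FHW}. For maximal clearing and all monotone rules, they show that no swap strictly benefits both creditors (Theorem 3.7 there), and that a swap which helps one creditor without hurting the other is a Pareto improvement for the network (Theorem 3.11). The two-bank impossibility was carried over to sales of claims for cash by Hoefer, Ventre and Wilhelmi \cite{HVW}, and to fractional sales under proportional payments by Hoefer, Huth and Wilhelmi \cite{HHW}. Both papers also study the optimization of trades with several sellers. For minimal clearing, Besting, Hoefer and Huth \cite[Theorem 3]{BHH} prove that a seller and a buyer cannot both gain if all payment functions are strictly monotone. These impossibility results concern two banks and a fixed vector of funds. Theorem \ref{th:base} extends them to all coalitions, and removes the strictness assumption of \cite{BHH}. For shocks, we know of no earlier strengthening of the theorem of \cite{PW}.

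Several of our tools have precedents. Conservation of total equity is a standard argument. Kanellopoulos, Kyropoulou and Zhou \cite{KKZ} study the equity of coalitions that change their payment priorities. Equity alone does not settle our question, since a defaulting bank can gain assets without gaining equity. Active contracts, and the idea of raising payments on a closed set of defaulting banks, appear in \cite{FHW,BHH}. The strategy of contradicting the maximality of the clearing vector goes back to \cite{PW}. The linearization on the defaulting banks in Section \ref{sec:quant} is the one behind the threat index of Demange \cite{Dem}.

\section{Model and motivation}

\subsection{Financial networks}

A network has a finite set $B$ of banks, a vector $e\in\Rp^B$ of \emph{funds}, and finitely many \emph{contracts}, each leading from a debtor to a different bank, its creditor. Parallel contracts are allowed. Each bank $u$ has a total liability $l_u\geq 0$. Vectors are compared coordinatewise.

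A \emph{monotone payment rule} for $u$ gives each outgoing contract $c$ a non-decreasing function $p_c:\Rp\to\Rp$, where $p_c(x)$ is the payment on $c$ when $u$ has assets $x$. We require that the retained equity
\[
E_u(x)=x-\sum_{c\text{ out of }u}p_c(x)
\]
is zero on $[0,l_u]$, and strictly increasing and unbounded on $[l_u,\infty)$. It follows that each $p_c$ is $1$-Lipschitz and $p_c(0)=0$. All rules in this paper are monotone.

In a network of debts, the contracts of $u$ have weights $l_c>0$ that add up to $l_u$, we have $p_c\leq l_c$, and $E_u(x)=\max(x-l_u,0)$. The model of \cite{EN,PW} is the case of \emph{proportional payments}, $p_c(x)=\min(x,l_u)\cdot l_c/l_u$. Our definition also admits cross-holdings, as further contracts $p_c(x)=\gamma_c\max(x-l_u,0)$ whose shares $\gamma_c\geq0$ add up to less than $1$ for each $u$.

\begin{definition}
The rule of $u$ is \emph{positive monotonic} if for every outgoing contract $c$ and all $0\leq x<y\leq l_u$ with $p_c(x)>0$, we have $p_c(x)<p_c(y)$.
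\end{definition}

Proportional payments are positive monotonic. So is the constrained equal losses rule $p_c(x)=\max(l_c-\mu,0)$, where $\mu$ is chosen so that the payments add up to $\min(x,l_u)$. Cross-holdings do not affect the property. A rule with two or more seniority classes violates it.

For $x\in\Rp^B$ and a contract $c$ with debtor $u$, we abbreviate $p_c(x_u)$ to $p_c(x)$. The \emph{asset map} of the network is
\[
\Phi_v(x)=e_v+\sum_{c\text{ into }v}p_c(x),
\]
and its fixed points are the \emph{clearing vectors}. There is always a greatest and a least one (Lemma \ref{lem:comp}). The \emph{solution} $a$ of the network is the greatest one under \emph{maximal clearing}, which is the convention of \cite{PW}, and the least one under \emph{minimal clearing}. Bank $u$ is \emph{solvent} if $a_u\geq l_u$, and \emph{in default} otherwise.

\subsection{Shock models}

A shock changes the funds, and leaves the contracts and payment rules as they are.

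\begin{definition}
A \emph{scenario set} is a nonempty set $S\subseteq\Rp^B$ of possible vectors of funds. We write $a(s)$ for the solution when the funds are $s\in S$.
\end{definition}

The \emph{base model} is $S=\{e\}$, and the \emph{proportional shock model} is $S=\{(1-\lambda)e:\lambda\in[0,1]\}$. Other examples are the set of all $s$ with $0\leq s\leq e$, or the support of any probability distribution on shocks.

\subsection{Motivation for larger coalitions and other rules}\label{sec:motive}

A trade among many banks can help almost all of them. For $i=1,\dots,k$, let bank $u_i$ have funds $i/k$ and owe $1$ to $v_i$. Let each $v_i$ with $i<k$ owe $1$ to $v_k$, and let there be no other funds. Now rotate the contracts, so that $v_i$ receives the debt of $u_{i+1}$ for $i<k$, and $v_k$ receives the debt of $u_1$. Each of $v_1,\dots,v_{k-1}$ gains $1/k$, while $v_k$ has assets $(k+1)/2$ both before and after the trade. Thus in general, an impossibility theorem can only promise one member that does not gain.

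With seniorities, the identity of this member can change with the shock. Consider Figure \ref{fig:senior}, and let $v_1$ and $v_2$ swap their claims on $u_1$ and $u_2$. Without a shock, the pair $(a_{v_1},a_{v_2})$ changes from $(3,3)$ to $(4,3)$. After a proportional shock with $\lambda=\frac34$, it changes from $(\frac32,\frac12)$ to $(\frac32,1)$. We will see in Section \ref{sec:converse} that neither bank loses for any $\lambda$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[bank/.style={circle,draw,minimum size=20pt,inner sep=0pt},
 debt/.style={->,>=latex,thick}]
\node[bank,label=left:{\fbox{$4$}}] (z) at (0,1.8) {$u_0$};
\node[bank] (u1) at (2.2,1.8) {$u_1$};
\node[bank,label=left:{\fbox{$2$}}] (u2) at (2.2,0) {$u_2$};
\node[bank] (v1) at (4.6,1.8) {$v_1$};
\node[bank] (v2) at (4.6,0) {$v_2$};
\node[bank] (t) at (7.8,1.8) {$t$};
\draw[debt] (z) -- node[above]{$1$} (u1);
\draw[debt] (u1) -- node[above]{$2$} (v1);
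\draw[debt] (u2) -- node[above]{$2$} (v2);
\draw[debt] (v1) -- node[above]{$2$ (senior)} (t);
\draw[debt] (v1) to[bend left=25] node[right]{$2$ (junior)} (v2);
\draw[debt] (v2) to[bend left=25] node[left]{$2$} (v1);
\end{tikzpicture}
\caption{A network where $v_1$ and $v_2$ have a positive swap under proportional shocks. Boxes show the nonzero funds.}
\label{fig:senior}
\end{figure}

\subsection{Reorganizations and terminology}

A \emph{coalition} is a nonempty set $C\subseteq B$, and its elements are its \emph{members}.

\begin{definition}[Reorganization]
A \emph{reorganization} by $C$ replaces $\Phi$ by a non-decreasing map $\Phi':\Rp^B\to\Rp^B$ such that
\[
\Phi'_u=\Phi_u\quad\text{for all }u\notin C,
\qquad\text{and}\qquad
\sum_{v\in C}\Phi'_v=\sum_{v\in C}\Phi_v .
\]
The new solution $a'$ is the greatest fixed point of $\Phi'$ under maximal clearing, and the least one under minimal clearing.
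\end{definition}

In words, all debtors pay by the same rules as before, and the members divide their joint funds and receipts in a new way. A \emph{swap} is the special case where $C=\{v_1,v_2\}$ exchanges two debts $(u_1,v_1)$ and $(u_2,v_2)$ of equal weight on four distinct banks. The definition also covers the portfolio swaps and debt reorganizations of \cite{PW}, whole and fractional sales of claims, the pooling and tranching of claims, and any sequence of such operations within $C$. A \emph{transfer of funds} is a reorganization $\Phi'=\Phi+\tau$, where $\tau$ is zero outside $C$, $\sum_v\tau_v=0$ and $e+\tau\geq0$.

A bank $u$ \emph{gains} if $a'_u>a_u$. A reorganization is \emph{harmless} if $a'_v\geq a_v$ for all $v\in C$. Given a scenario set $S$, the coalition may choose a different reorganization in each scenario, and we write $a'(s)$ for the results.

\begin{definition}[Positive reorganization]
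A reorganization is \emph{positive for $S$} if it is harmless in every scenario of $S$, and every member gains in at least one scenario of $S$.
\end{definition}

For one fixed swap in the base model or the proportional shock model, this is the notion of a positive swap from \cite{PW}.

\section{Reorganizations without shocks}

In this section the funds are fixed.

\subsection{Properties of asset maps}

Let $F$ denote either $\Phi$ or $\Phi'$. The first two lemmas are standard for $\Phi$, and Appendix \ref{app:basic} proves them in our setting.

\begin{lemma}[Conservation]\label{lem:cons}
The map $F$ is continuous, and for all $x\in\Rp^B$,
\[
\sum_{u\in B}\big(F_u(x)-x_u\big)=\sum_{u\in B}e_u-\sum_{u\in B}E_u(x_u).
\]
\end{lemma}

\begin{lemma}[Comparison]\label{lem:comp}
The map $F$ has a greatest fixed point, which lies above every $x$ with $x\leq F(x)$, and a least fixed point, which lies below every $x$ with $F(x)\leq x$. For $F=\Phi$, both are non-decreasing in the funds.
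\end{lemma}

The third lemma says that if extra money cannot leave a set of banks, then a clearing vector can be shifted on this set. We need it for shifts in both directions.

\begin{lemma}[Trapping]\label{lem:trap}
Let $z$ be a fixed point of $F$, let $U\subseteq B$ be nonempty, and let $\varepsilon>0$ and $\sigma\in\{1,-1\}$. Put
\[
K=\Big\{z+\sigma y:\ y\geq0,\ y_u=0\text{ for }u\notin U,\ \sum_u y_u=\varepsilon\Big\}.
\]
Assume that $z_u$ and $z_u+\sigma\varepsilon$ lie in $[0,l_u]$ for all $u\in U$, and that $F_u(x)=z_u$ for all $x\in K$ and $u\notin U$. Then $F$ has a fixed point in $K$.
\end{lemma}

\begin{proof}
Let $x\in K$. The vector $\sigma(F(x)-z)$ is non-negative since $F$ is non-decreasing, and it is zero outside $U$ by assumption. We have $E_u(x_u)=E_u(z_u)$ for every bank $u$. Lemma \ref{lem:cons}, applied to $x$ and to $z$, therefore gives $\sum_uF_u(x)=\sum_ux_u=\sum_uz_u+\sigma\varepsilon$. Thus $F$ maps the simplex $K$ continuously into itself, and Brouwer's theorem provides a fixed point.
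\end{proof}

\subsection{First observations on harmless reorganizations}

Part (i) of the next lemma extends the Pareto property of swaps \cite{PW,FHW} to coalitions.

\begin{lemma}\label{lem:harmless}
Consider a harmless reorganization under maximal or minimal clearing, and let $W\subseteq B$ be the set of banks that gain. Then
\begin{enumerate}
\item[(i)] $a'\geq a$;
\item[(ii)] every $u\in W$ satisfies $a_u<a'_u\leq l_u$;
\item[(iii)] $p_c(a')=p_c(a)$ for every contract $c$ whose creditor is outside $W\cup C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Under maximal clearing, let $x=\max(a,a')$. For $v\in C$ we have $x_v=a'_v=\Phi'_v(a')\leq\Phi'_v(x)$. For $u\notin C$ we have $\Phi'_u=\Phi_u$, so $\Phi'_u(x)\geq\max(\Phi_u(a),\Phi'_u(a'))=x_u$. Lemma \ref{lem:comp} gives $x\leq a'$.

Under minimal clearing, let $x=\min(a,a')$. For $v\in C$ we have $x_v=a_v=\Phi_v(a)\geq\Phi_v(x)$. For $u\notin C$ we have $\Phi_u(x)\leq\min(\Phi_u(a),\Phi'_u(a'))=x_u$. Lemma \ref{lem:comp} gives $a\leq x$.

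(ii) By Lemma \ref{lem:cons}, $\sum_uE_u(a'_u)=\sum_ue_u=\sum_uE_u(a_u)$. Together with (i), this forces $E_u(a'_u)=E_u(a_u)$ for every $u$, which is impossible if $a'_u>\max(a_u,l_u)$.

(iii) The creditor $v$ satisfies $\Phi_v(a')=a'_v=a_v=\Phi_v(a)$. By (i), none of its incoming payments decreases, so none increases.
\end{proof}

\subsection{No positive reorganization in the base model}

\begin{theorem}\label{th:base}
For all monotone payment rules, and under both maximal and minimal clearing, no coalition has a positive reorganization in the base model.
\end{theorem}

\begin{proof}
Suppose that all members gain. Then Lemma \ref{lem:harmless} applies with $W\supseteq C$. Let $\varepsilon=\min_{u\in W}(a'_u-a_u)$. For $a\leq x\leq a'$ and $u\notin W$, we have
\[
a_u=\Phi_u(a)\leq\Phi_u(x)=\Phi'_u(x)\leq\Phi'_u(a')=a'_u=a_u .
\]
For $u\in W$ we have $[a_u,a'_u]\subseteq[0,l_u]$. Hence Lemma \ref{lem:trap} applies to $U=W$ in two ways. With $(F,z,\sigma)=(\Phi,a,1)$, it shows that $a$ is not the greatest fixed point of $\Phi$. With $(F,z,\sigma)=(\Phi',a',-1)$, it shows that $a'$ is not the least fixed point of $\Phi'$. Under either convention we have a contradiction.
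\end{proof}

\subsection{Which members can gain}

To compare different scenarios, we need to know which member fails to gain. In this subsection we assume maximal clearing.

A contract $c$ with debtor $u$ is \emph{active} if $u$ is in default and $p_c(x)>p_c(a_u)$ for all $x>a_u$. An \emph{active path} is a directed path of active contracts, possibly of length zero. We call $\eta>0$ a \emph{margin} if for every defaulting bank $u$, we have $a_u+\eta<l_u$ and the inactive contracts of $u$ have constant payments on $[a_u,a_u+\eta]$. Every small enough $\eta>0$ is a margin.

\begin{definition}[Exit]
A member $v\in C$ is an \emph{exit} if there is an active path from $v$ to a solvent bank on which all banks after $v$ are outside $C$. In particular, every solvent member is an exit.
\end{definition}

\begin{theorem}\label{th:exit}
Assume maximal clearing and any monotone payment rules. Then
\begin{enumerate}
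\item[(i)] every coalition has an exit;
\item[(ii)] no exit gains in a harmless reorganization;
\item[(iii)] if all members have positive funds, then there is a harmless transfer of funds in which all members other than the exits gain.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $U$ be the set of banks without an active path to a solvent bank. All banks in $U$ are in default, and every contract from $U$ to $B\setminus U$ is inactive. If $U$ were nonempty, then Lemma \ref{lem:trap}, with $(F,z,\sigma)=(\Phi,a,1)$ and with $\varepsilon$ a margin, would contradict the maximality of $a$. So every bank has an active path to a solvent bank. Take such a path that starts in $C$. The last member on it is an exit.

(ii) Let $v=u_0,u_1,\dots,u_m$ be a path showing that $v$ is an exit, and suppose that $v$ gains. If $u_i$ gains and $i<m$, then the payment on the active contract to $u_{i+1}$ strictly increases. Since $u_{i+1}\notin C$, Lemma \ref{lem:harmless}(iii) shows that $u_{i+1}$ gains as well. Hence the solvent bank $u_m$ gains, contrary to Lemma \ref{lem:harmless}(ii).

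The transfer in (iii) is constructed in Appendix \ref{app:exit}.
\end{proof}

\section{Reorganizations under shocks}

Theorem \ref{th:exit} applies to each scenario separately, which gives the following criterion.

\begin{corollary}\label{cor:criterion}
Assume maximal clearing. If some member is an exit in every scenario of $S$, then the coalition has no positive reorganization for $S$. If all members have positive funds in every scenario, then the converse also holds.
\end{corollary}

The exits can vary with the scenario. In Figure \ref{fig:senior}, the only exit of $\{v_1,v_2\}$ is $v_2$ for $\lambda=0$, and $v_1$ for $\lambda=\frac34$. We now show that for positive monotonic rules, some member is an exit in all scenarios at once.

\subsection{No positive reorganization for positive monotonic rules}

We find this member by removing all funds from the network. This scenario need not belong to $S$, and we assume nothing about the effect of the reorganization on it. Note that its maximal solution $a(0)$ need not be zero, since payments can circulate.

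\begin{definition}[Anchor]
The \emph{anchors} of a coalition are its exits in the network with funds $e=0$, under maximal clearing.
\end{definition}

The anchors of $C$ depend only on the contracts and payment rules. For proportional payments, they can be found with one clearing computation and a graph search.

\begin{theorem}[Main theorem]\label{th:main}
Assume maximal clearing and positive monotonic payment rules. Every coalition has an anchor, and for every vector of funds, no anchor gains in any harmless reorganization. Consequently, no coalition has a positive reorganization for any scenario set.
\end{theorem}

\begin{proof}
Anchors exist by Theorem \ref{th:exit}(i). By Theorem \ref{th:exit}(ii), it suffices to show that an anchor $v$ is an exit for every vector of funds $e$. Write $a=a(e)$. By Lemma \ref{lem:comp}, $a\geq a(0)$.

Let $v=u_0,\dots,u_m$ be a path showing that $v$ is an exit for zero funds. Bank $u_m$ is solvent in $a(0)$, and hence in $a$. Let $u_j$ be the first bank on the path that is solvent in $a$. We claim that the path from $u_0$ to $u_j$ is still active for the funds $e$.

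Let $c$ be a contract on this path, with debtor $u$, so that $a_u<l_u$. Given $x>a_u$, choose $y,y'$ with $a_u<y<y'\leq\min(x,l_u)$. Since $c$ is active for zero funds and $y>a_u(0)$, we have $p_c(y)>p_c(a_u(0))\geq0$. Positive monotonicity now gives
\[
p_c(x)\geq p_c(y')>p_c(y)\geq p_c(a_u).
\]
Thus $c$ is active. Since $u_1,\dots,u_j\notin C$, bank $v$ is an exit.
\end{proof}

The anchors are the only members that never gain in a harmless reorganization. We prove the following in Appendix \ref{app:anchor}.

\begin{lemma}\label{lem:anchorsharp}
Under maximal clearing, for every coalition there are a vector of funds and a harmless transfer of funds in which all members other than the anchors gain.
\end{lemma}

Theorem \ref{th:main} also explains why positive swaps can exist in the worst-case models of \cite{PW}. Such a model has a scenario set $S_k$ for each shock size $k$, and compares $f_v(k)=\inf_{s\in S_k}a_v(s)$ with $f'_v(k)=\inf_{s\in S_k}a'_v(s)$. A mutual improvement requires the members to disagree about which scenario is the worst.

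\begin{corollary}
Assume maximal clearing and positive monotonic rules. Suppose that each $S_k$ contains a scenario $s_k$ with $a_v(s_k)=f_v(k)$ for all $v\in C$. If $f'_v\geq f_v$ for all $v\in C$, then $f'_v=f_v$ for every anchor $v$.
\end{corollary}

\begin{proof}
All members satisfy $a'_v(s_k)\geq f'_v(k)\geq f_v(k)=a_v(s_k)$, so the reorganization is harmless in $s_k$. An anchor $v$ therefore has $f'_v(k)\leq a'_v(s_k)=a_v(s_k)=f_v(k)$.
\end{proof}

\subsection{Minimal clearing}

Under minimal clearing, some restriction on the scenarios is necessary. Take two disjoint cycles $v_1\to u_1\to v_1$ and $v_2\to u_2\to v_2$ of unit debts. In scenario $i\in\{1,2\}$, bank $v_i$ has funds $1$ and all other banks have none. Swapping $(u_1,v_1)$ and $(u_2,v_2)$ joins the two cycles into one. In scenario $i$, the assets of $v_i$ stay at $2$, while those of the other member rise from $0$ to $1$. So the swap is positive.

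These two scenarios are incomparable. For ordered scenarios, such as proportional shocks, the impossibility remains true.

\begin{theorem}\label{th:min}
Assume minimal clearing and positive monotonic payment rules. If $S$ is totally ordered, then no coalition has a positive reorganization for $S$.
\end{theorem}

\begin{proof}
Suppose that there is one. For each member, pick a scenario in which it gains. Let $T$ be the finite set of these scenarios, and let $s$ be its least element. For $r\in T$, let $W_r$ be the set of banks that gain in $r$. Put $U=\bigcup_{r\in T}W_r\supseteq C$ and $b=a'(s)$.

We claim that every $u\in U$ has $b_u\leq l_u$, and that $p_c(b)=0$ for every contract $c$ from $u$ to $B\setminus U$. Choose $r\in T$ with $u\in W_r$, taking $r=s$ if possible. Then $b_u\leq a'_u(r)$. This is trivial for $r=s$, and otherwise $b_u=a_u(s)\leq a_u(r)<a'_u(r)$. By Lemma \ref{lem:harmless}, we have $a_u(r)<a'_u(r)\leq l_u$, and $p_c$ takes the same value at $a_u(r)$ and at $a'_u(r)$. Positive monotonicity forces this value to be zero. The claim follows.

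Now let $\Phi$ and $\Phi'$ refer to scenario $s$. By the claim, at $b$ every bank of $U$ pays all of its assets to banks of $U$. Since $C\subseteq U$, we get
\[
\sum_{u\in U}b_u=\sum_{u\in U}\Phi'_u(b)=\sum_{u\in U}\Phi_u(b)
=\sum_{u\in U}s_u+\sum_{c:\,B\setminus U\to U}p_c(b)+\sum_{u\in U}b_u .
\]
So $U$ has no funds and receives no payments from outside. Let $x$ be zero on $U$ and equal to $b$ elsewhere. Then $\sum_{u\in U}\Phi'_u(x)=\sum_{u\in U}\Phi_u(x)=0$, and $\Phi'_u(x)\leq\Phi'_u(b)=x_u$ for $u\notin U$. Thus $\Phi'(x)\leq x$, and Lemma \ref{lem:comp} gives $b\leq x$. Hence $b$ is zero on $U$, although some member gains in $s$. This is a contradiction.
\end{proof}

\subsection{Every other payment rule admits a positive swap}\label{sec:converse}

\begin{theorem}\label{th:converse}
Consider any monotone payment rule that is not positive monotonic. There is a network of six banks, in which one bank uses this rule and each other bank has at most one outgoing contract, an ordinary debt, with a swap that is positive in the proportional shock model. This holds under both maximal and minimal clearing.
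\end{theorem}

\begin{proof}
Let $l$ be the total liability of the rule. By assumption, one of its payment functions $p$ satisfies $p(x_1)=p(x_2)=h>0$ for some $0<x_1<x_2\leq l$. Let $d=\min(h,x_2-x_1)$. We use the banks of Figure \ref{fig:senior}, which shows the case $h=x_1=2$, $x_2=4$:
\begin{itemize}
\item $v_1$ uses the given rule. The contract with payment function $p$ leads to $t$, and all its other contracts lead to $v_2$.
\item $v_2$ has funds $2(h-d)$ and owes $x_1$ to $v_1$.
\item $u_0$ has funds $2d$ and owes $d/2$ to $u_1$, and $u_1$ owes $d$ to $v_1$.
\item $u_2$ has funds $d$ and owes $d$ to $v_2$.
\end{itemize}
There are no other funds or contracts. We swap $(u_1,v_1)$ and $(u_2,v_2)$.

Let $\theta=1-\lambda$. Banks $u_1$ and $u_2$ pay $P_1=\min(2d\theta,d/2)$ and $P_2=d\theta$, respectively. The funds of the two members and their receipts from $u_1$ and $u_2$ add up to
\[
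Y=P_1+P_2+2(h-d)\theta .
\]
This amount is not changed by the swap, is strictly increasing in $\theta$, and equals $h$ at $\theta=\frac12$. Let $y$ be the part that goes to $v_1$, so $y=P_1$ before the swap and $y=P_2$ after it. In both cases $0\leq y\leq\min(d,Y)$.

Let $z_1,z_2$ be the assets of $v_1,v_2$ in a clearing vector. The equation of $v_1$ is
\begin{equation}\label{eq:one}
z_1=y+\min(z_2,x_1).
\end{equation}
It implies $z_1\leq x_2\leq l$, so $v_1$ pays out all its assets, and the equation of $v_2$ is $z_2=Y-y+z_1-p(z_1)$. Given \eqref{eq:one}, this is equivalent to
\begin{equation}\label{eq:two}
p(z_1)+\max(z_2-x_1,0)=Y .
\end{equation}
Note that $p(z_1)\leq p(x_2)=h$.

If $\theta>\frac12$, then $Y>h$, and \eqref{eq:two} forces $z_2>x_1$. Then $z_1=x_1+y\in[x_1,x_2]$, so $p(z_1)=h$ and $z_2=x_1+Y-h$. Thus $v_2$ is not affected by the swap, and $v_1$ gains $P_2-P_1>0$.

If $0<\theta<\frac12$, then $Y<h$. Now $z_2\geq x_1$ is impossible, as it would give $p(z_1)=h$. So every solution of \eqref{eq:one} and \eqref{eq:two} has the form $(z_1,z_2)=(x,x-y)$ with $p(x)=Y$. Conversely, $p(x)=Y$ implies $y\leq Y\leq x<x_1$, so each such pair is a non-negative solution. The set $\{x:p(x)=Y\}$ is a nonempty compact interval that does not depend on $y$. Maximal clearing selects its right endpoint, and minimal clearing selects its left endpoint. In both cases $v_1$ is not affected by the swap, and $v_2$ gains $P_1-P_2>0$.

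Finally, for $\theta\in\{0,\frac12\}$ we have $P_1=P_2$, and the swap does not change the equations.
\end{proof}

Theorems \ref{th:main}, \ref{th:min} and \ref{th:converse} combine to a classification.

\begin{corollary}
Let $\mathcal R$ be a class of monotone payment rules that includes the rules of banks with no contract or with a single debt. For networks with rules from $\mathcal R$, the following are equivalent:
\begin{enumerate}
\item[(a)] every rule in $\mathcal R$ is positive monotonic;
\item[(b)] under maximal clearing, no network has a positive swap for proportional shocks;
\item[(c)] under minimal clearing, no network has a positive swap for proportional shocks;
\item[(d)] under maximal clearing, no coalition in any network has a positive reorganization for any scenario set.
\end{enumerate}
\end{corollary}

\section{The price of a gain}\label{sec:quant}

So far, an arbitrarily small loss of one member was enough to reject a reorganization. We now ask how much the members can gain if some of them accept losses. In this section we assume proportional payments and maximal clearing.

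Let $D$ be the set of defaulting banks before the reorganization. Let $Q_{uv}$ be the fraction of the liabilities of $u$ that is owed to $v$, with $Q_{uv}=0$ if $l_u=0$. Consider the random walk that moves from $u\in D$ to $v$ with probability $Q_{uv}$, and stops at solvent banks. For $v\in C$, let $w_v$ be the probability that the walk started at $v$ is not in $C$ after any of its moves. For a solvent member, $w_v=1$.

Here the active contracts are exactly the contracts of the defaulting banks. By the proof of Theorem \ref{th:exit}(i), the walk stops almost surely, so $w_v>0$ if and only if $v$ is an exit. Let $w^0$ be the vector of these weights for zero funds. It depends only on the contracts and on $C$, and it is positive exactly on the anchors.

\begin{theorem}\label{th:quant}
Assume proportional payments and maximal clearing, and write $\delta=a'-a$.
\begin{enumerate}
\item[(i)] Every reorganization by $C$ satisfies $\sum_{v\in C}w_v\delta_v\leq0$.
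\item[(ii)] For every vector of funds, every reorganization by $C$ satisfies
\[
\sum_{v\in C}w^0_v\max(\delta_v,0)\leq\sum_{v\in C}\max(-\delta_v,0).
\]
\item[(iii)] If $e_u>0$ and $a_u\neq l_u$ for all $u\in B$, then every sufficiently small vector $(\delta_v)_{v\in C}$ with $\sum_{v\in C}w_v\delta_v=0$ is realized by a transfer of funds.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $h_u$ be the probability that the walk started at $u$ visits $C$, counting the starting point, and let $g_u=\sum_vQ_{uv}h_v\in[0,1]$. Then $h=1$ on $C$, and conditioning on the first move gives
\begin{equation}\label{eq:harm}
h_u-\mathbf 1_D(u)\,g_u=\begin{cases}w_u&\text{if }u\in C,\\0&\text{otherwise.}\end{cases}
\end{equation}
Let $q_u=\min(a_u,l_u)$ and $q'_u=\min(a'_u,l_u)$ be the total payments of $u$. Since $h$ is constant on $C$, we have $\sum_vh_v\Phi'_v=\sum_vh_v\Phi_v$. Therefore
\begin{equation}\label{eq:sum}
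\sum_{v\in B}h_v\delta_v=\sum_{v\in B}h_v\big(\Phi_v(a')-\Phi_v(a)\big)=\sum_{u\in B}g_u(q'_u-q_u).
\end{equation}
For $u\in D$ we have $q'_u-q_u\leq\delta_u$, and for $u\notin D$ we have $q'_u-q_u\leq0$. So the right-hand side is at most $\sum_{u\in D}g_u\delta_u$, and \eqref{eq:harm} gives the claim.

(ii) Every bank that is solvent for zero funds is solvent for the funds $e$. The walk for $e$ is thus the walk for zero funds, possibly stopped earlier. Hence $w^0_v\leq w_v\leq1$, and the claim follows from (i).

Part (iii) is proved in Appendix \ref{app:quant}.
\end{proof}

The same computation limits the positive swaps that exist when there are default costs \cite{PW}. Suppose that the members reassign funds and contracts among themselves, and that bank $u$ incurs a default cost $\kappa_u$ before and $\kappa'_u$ after this operation. With assets measured before costs, we then have $q_u=\min(a_u,l_u)-\kappa_u$ and $q'_u=\min(a'_u,l_u)-\kappa'_u$. Equations \eqref{eq:harm} and \eqref{eq:sum} remain valid, although all weights $w_v$ may now be zero. They give
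\[
\sum_{v\in C}w_v\delta_v\leq\sum_{u\in B}g_u(\kappa_u-\kappa'_u).
\]
So any weighted gain of the coalition has to come from saved default costs.

\section{Conclusion}

For positive monotonic rules and maximal clearing, the absence of positive swaps found in \cite{PW} does not depend on the number of trading banks or on the form of the shock. Each coalition has an anchor that can only gain at the expense of another member. Among monotone rules, positive monotonicity is exactly the condition for this, while the statement without shocks holds for all of them.

A trade that attracts all of its participants must therefore rely on something outside these assumptions. Examples are seniorities, default costs, minimal clearing with incomparable scenarios, or preferences that weigh a loss in one scenario against a gain in another. One open question is the complexity of deciding, for a given network with seniorities, whether a coalition has a member that is an exit for all funds.

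\appendix

\section{Proofs of the basic properties}\label{app:basic}

\begin{proof}[Proof of Lemma \ref{lem:cons}]
Counting each payment at its debtor gives
\[
\sum_uF_u(x)=\sum_u\Phi_u(x)=\sum_ue_u+\sum_u\big(x_u-E_u(x_u)\big).
\]
Since $F$ and all $E_u$ are non-decreasing, this implies $\|F(y)-F(x)\|_1\leq\|y-x\|_1$ whenever $x\leq y$. For arbitrary $x$ and $y$, the same bound follows by comparing both with $\min(x,y)$. So $F$ is continuous.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
This is the Knaster--Tarski argument. The set $X=\{x\geq0:x\leq F(x)\}$ contains $0$. It is bounded, since Lemma \ref{lem:cons} gives $E_u(x_u)\leq\sum_ve_v$ for $x\in X$, and $E_u$ is non-decreasing and unbounded. Let $z=\sup X$. Every $x\in X$ satisfies $x\leq F(x)\leq F(z)$, so $z\leq F(z)$. Then $F(z)\in X$, so $F(z)=z$.

The set $\{x\geq0:F(x)\leq x\}$ contains $z$, and the symmetric argument shows that its infimum is a fixed point. Both sets contain all fixed points.

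Finally, let $\hat\Phi$ be the asset map for funds $\hat e\geq e$. The greatest fixed point $z$ of $\Phi$ satisfies $z\leq\hat\Phi(z)$, and the least fixed point $\hat z$ of $\hat\Phi$ satisfies $\Phi(\hat z)\leq\hat z$. This gives monotonicity in the funds.
\end{proof}

\section{Constructing the transfers of funds}

\subsection{Proof of Theorem \ref{th:exit}(iii)}\label{app:exit}

Let $N$ be the set of members that are not exits. Let $R$ be the set of banks outside $C$ that can be reached from $N$ by an active path on which all banks after the first are outside $C$. By the definition of an exit, all banks in $N\cup R$ are in default. Every active contract with debtor in $N\cup R$ has its creditor in $R\cup C$.

Fix a margin $\eta$. For $0<\varepsilon\leq\eta$, consider the box of all vectors $x$ with
\[
x_u=a_u+\varepsilon\ \text{ on }N,\qquad a_u\leq x_u\leq a_u+\eta\ \text{ on }R,\qquad x_u=a_u\ \text{ elsewhere.}
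\]
On this box $\Phi(x)\geq a$. Replacing $x_u$ by $\min(\Phi_u(x),a_u+\eta)$ for all $u\in R$ is therefore a continuous map of the box into itself. Let $x^\varepsilon$ be a fixed point of this map.

Let $x$ be a limit point of $x^\varepsilon$ as $\varepsilon\to0$. Then $x\geq a$, we have $x_u\leq\Phi_u(x)$ on $R$, and $x_u=a_u\leq\Phi_u(x)$ outside $R$. Lemma \ref{lem:comp} gives $x=a$. Hence $x^\varepsilon\to a$, and for small $\varepsilon$ we have $x^\varepsilon_u=\Phi_u(x^\varepsilon)$ on $R$. The same equation holds outside $R\cup C$, since all contracts from $N\cup R$ to these banks are inactive.

Thus $\tau=x^\varepsilon-\Phi(x^\varepsilon)$ is zero outside $C$. Its entries add up to zero by Lemma \ref{lem:cons}, because $E_u(x^\varepsilon_u)=E_u(a_u)$ for all $u$. It also tends to zero with $\varepsilon$. Since the members have positive funds, $\tau$ is a transfer of funds for small $\varepsilon$. The vector $x^\varepsilon$ is a fixed point of $\Phi+\tau$, so $a'\geq x^\varepsilon\geq a$, and every bank in $N$ gains. \qed

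\subsection{Proof of Lemma \ref{lem:anchorsharp}}\label{app:anchor}

Give every bank funds $\varepsilon>0$, and let $a^\varepsilon$ be the solution. As $\varepsilon$ decreases to $0$, the vectors $a^\varepsilon$ decrease to a limit that is at least $a(0)$. By continuity, this limit is a clearing vector for zero funds, so it equals $a(0)$.

Let $\eta$ be a margin for zero funds, and choose $\varepsilon$ such that $a^\varepsilon_u<a_u(0)+\eta$ for all $u$. Then the same banks default in $a^\varepsilon$ and in $a(0)$, and every contract that is inactive for zero funds remains inactive. So every exit for the new funds is an anchor, and Theorem \ref{th:exit}(iii) provides the transfer. \qed

\subsection{Proof of Theorem \ref{th:quant}(iii)}\label{app:quant}

Let $M_{uv}=\mathbf 1_D(u)Q_{uv}$. Since the walk stops almost surely, the powers of $M$ tend to zero, and so do the powers of its submatrix on $B\setminus C$. Hence $(\delta_v)_{v\in C}$ has a unique extension to $B$ with $\delta_v=\sum_u\delta_uM_{uv}$ for all $v\notin C$, and this extension depends linearly on $(\delta_v)_{v\in C}$. Put $\tau_v=\delta_v-\sum_u\delta_uM_{uv}$. Then $\tau$ is zero outside $C$, and by \eqref{eq:harm},
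\[
\sum_v\tau_v=\sum_vh_v\tau_v=\sum_u\delta_u\big(h_u-\mathbf 1_D(u)g_u\big)=\sum_{v\in C}w_v\delta_v=0 .
\]
If $\delta$ is small, then all entries of $e+\tau$ and $a+\delta$ are positive, and $a_u+\delta_u$ lies on the same side of $l_u$ as $a_u$ for every $u$. In that case $\Phi_v(a+\delta)=a_v+\sum_u\delta_uM_{uv}$, so $a+\delta$ is a fixed point of $\Phi+\tau$. Under proportional payments, a network in which all banks have positive funds has only one clearing vector \cite[Theorem 2]{EN}. Therefore $a'=a+\delta$. \qed

\end{document}
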